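# Agnostic $k$-means in polynomial time and optimal code lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many codewords a polynomial-time learner needs in order to match the distortion of the best $k$ centers of an arbitrary bounded distribution. Without computational constraints, $k$ codewords suffice. For every $\gamma>0$, we construct a polynomial-time learner that uses $O(e^{(1/2+\gamma)k}\log n)$ codewords on a sample of size $n$. It satisfies an oracle inequality with leading constant one and dimension-free remainder $k(\log n)/n$. Under the Exponential Time Hypothesis, we prove that the exponent $1/2$ is optimal, however the quantizer is represented, and that a power of $\log n$ is necessary even for $k=2$. In particular, under this hypothesis, $k$-means has no fully polynomial bicriteria approximation scheme, even with polynomially many centers.

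*Key words:* $k$-means, vector quantization, improper learning, oracle inequalities, bicriteria approximation, computational lower bounds.

## 1. Introduction

The $k$-means criterion is a standard formulation of both clustering and lossy compression, and its statistical theory is well developed. For fixed $k$, the empirically optimal centers have excess distortion of order $n^{-1/2}$ in any dimension [Biau, Devroye and Lugosi (2008)], and no choice of $k$ centers does better in the worst case [Bartlett, Linder and Lugosi (1998)]. However, these centers are NP-hard to compute, even for $k=2$ [Aloise et al. (2009)].

The learning problem is as follows. We observe $n$ independent copies of a random vector $X$ in the unit ball of $\mathbb R^d$ and construct a map $\hat Q$ with finite range, called a *quantizer*. Its distortion is $R(\hat Q)=\mathbb E_X\|X-\hat Q(X)\|^2$. No cluster structure is assumed. The benchmark is the smallest distortion $R_k^*$ attainable with $k$ centers, and we seek an oracle inequality
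$$
\mathbb E R(\hat Q)\le C R_k^*+\varepsilon. \tag{1.1}
$$

The case $C=1$ is of particular interest. In high dimension, the best $k$ centers may explain only a small fraction of the variance. An inequality with $C>1$ is then satisfied by the quantizer that maps everything to the mean. Polynomial-time algorithms with $O(k)$ centers are known for every fixed $C>1$, but their running time is exponential in $1/(C-1)$.

A common remedy for computational hardness is *improper* learning, which here means that $\hat Q$ may take more than $k$ values. Its *length* is the logarithm of the number of values, that is, the number of nats used to store one point. The question is then how short a quantizer can be if it satisfies (1.1) with $C=1$ and is learned in time polynomial in $k$, $d$ and $1/\varepsilon$. Principal component analysis gives a length of order $k\log(1/\varepsilon)$. To our knowledge, it was not known whether a length of order $\log(k/\varepsilon)$, that is, polynomially many centers, is possible.

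We show that the answer is $k/2$ to first order. Theorem 3.1 gives a polynomial-time learner of length
$$
(1/2+\gamma)k+\log\log n+O_\gamma(1)
$$
that satisfies (1.1) with $C=1$ and $\varepsilon=O_\gamma(k(\log n)/n)$. Under the Exponential Time Hypothesis, Theorem 4.1 shows that $1/2$ cannot be lowered, and Theorem 4.2 shows that a term of order $\log\log n$ is needed. Computational efficiency therefore has an exponential price in code length: $k/2$ nats in place of $\log k$.

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The semidefinite order is denoted by $\preceq$.

Section 2 defines the problem and reviews what is known. The learner and its oracle inequality appear in Section 3, and the lower bounds in Section 4. Section 5 draws consequences for common quantizers and for approximation algorithms. Proofs are in Section 6.

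## 2. Improper quantization

### 2.1. Setup and notation

For a square-integrable random vector $Y$ and an integer $K\ge1$, let
$$
R_K^*(Y)=\inf_{c_1,\dots,c_K}\mathbb E\min_{a\le K}\|Y-c_a\|^2 .
$$
Any map with at most $K$ values has distortion at least $R_K^*(Y)$. We abbreviate $R_k^*=R_k^*(X)$. The *gain* of $K$ centers is
$$
G_K(Y)=\mathbb E\|Y\|^2-R_K^*(Y)=\sup_{c_1,\dots,c_K}\mathbb E\max_{a\le K}\{2\langle Y,c_a\rangle-\|c_a\|^2\}. \tag{2.1}
$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E YY^\top$. Since $k$ centers span a subspace of dimension at most $k$,
$$
R_k^*(Y)\ge\sum_{i>k}\lambda_i . \tag{2.2}
$$

### 2.2. Approximation algorithms and spectral relaxations

On a data set of $N$ points, $k$-means is NP-hard to approximate within some constant factor when $k$ is part of the input [Awasthi et al. (2015)]. A factor $1+\varepsilon$ can be reached in time $2^{(k/\varepsilon)^{O(1)}}dN$ [Kumar, Sabharwal and Sen (2004)].

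*Bicriteria* algorithms use more than $k$ centers. Adaptive sampling gives a constant factor with $O(k)$ centers [Aggarwal, Deshpande and Kannan (2009)]. Makarychev et al. (2016) and Hsu and Telgarsky (2016) obtain the factor $1+\varepsilon$ with $O(k\log(1/\varepsilon))$ centers. Their running times have the form $N^{\mathrm{poly}(1/\varepsilon)}$, so they do not yield learners that are polynomial in $1/\varepsilon$.

Inequality (2.2), used by Drineas et al. (2004), suggests another route. One projects on $k$ principal components and rounds to a $\sqrt\varepsilon$-net of the unit ball of that subspace. This takes polynomial time, with length of order $k\log(1/\varepsilon)$.

### 2.3. Efficient and competitive learners

We compare a code with a benchmark class through its reconstruction error and its length, as proposed by Hazan and Ma (2016). A *learner* is a randomized algorithm that receives $k$ and $n$ points of the unit ball of $\mathbb R^d$, and returns a program computing a quantizer $\hat Q$.

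- It has *length* at most $b=b(k,n,d)$ if $\hat Q$ always takes at most $e^b$ values.
- It is *efficient* if learning and each evaluation of $\hat Q$ take time polynomial in $k$, $n$, $d$ and the number of bits per coordinate.
- It is *competitive* if there is a constant $A$ such that, for all $k,n,d$ and all distributions on the unit ball,
$$
\mathbb E R(\hat Q)\le R_k^*+A(kd)^A n^{-1/A}. \tag{2.3}
$$

Condition (2.3) asks only for polynomial sample complexity. The program need not list its codewords, nor map a point to the nearest one.

## 3. Main results

### 3.1. A three-step quantizer

Fix $\gamma>0$. Let $\mu$ be the expected maximum of $L$ independent standard Gaussian variables. Recall that $\mu^2\le2\log L$ and that $\mu^2/\log L\to2$ as $L\to\infty$. We can therefore choose $\eta\in(0,1/4)$ and $L\ge2$, depending only on $\gamma$, such that
$$
\frac{\log L}{L}+\frac{1+\eta}{(1-\eta)(1-2\eta)}\,\frac{\log L}{\mu^2}\le\frac{1+\gamma}{2}. \tag{3.1}
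$$
Put $\kappa=\mu^2/L\le1$ and $s=1+\lceil3/(\eta\kappa)\rceil$. Let $m=TL$ be the smallest multiple of $L$ such that
$$
m\ge k+\frac{(1+\eta)k}{(1-\eta)(1-2\eta)\kappa}. \tag{3.2}
$$
We may assume $d\ge m$. Otherwise, we pad the data with zeros and delete the added coordinates from the output, which increases neither the distortion nor the length.

We use the following result of Jain and Vazirani (2001). There are an absolute constant $A_0\ge1$ and a polynomial-time algorithm that selects at most $k$ points of a data set whose $k$-means cost is at most $A_0$ times the optimum.

Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$.

**Projection.** Let $\hat\Sigma$ be the empirical second moment matrix of the first subsample. Let $W$ be the span of its top $m$ eigenvectors, and let $\Pi$ be the orthogonal projection on $W$.

**Clustering.** Project the second subsample on $W$. Call *candidate* any average of $s$ projected points, with repetitions allowed. Start from the centers given by the Jain–Vazirani algorithm. Then, $\lceil k\log(A_0s)\rceil$ times, add the candidate that most decreases the empirical cost. Let $\hat c(x)$ be the resulting center nearest to $\Pi x$, and let $y(x)=\Pi x-\hat c(x)$.

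**Coding of the residual.** Draw a uniformly random orthonormal basis $(e_{t,i})_{t\le T,\,i\le L}$ of $W$. For each $t$, let $i_t(x)$ maximize $\langle y(x),e_{t,i}\rangle$. Consider the grid formed by $0$ and those numbers $2(1-\eta)^j$, $j\ge0$, that are at least $1/n$. Let $\rho(x)$ be the largest grid point not exceeding $\|y(x)\|$. The quantizer is
$$
\hat Q(x)=\hat c(x)+\frac{\mu\,\rho(x)}{\sqrt m}\sum_{t=1}^T e_{t,i_t(x)}. \tag{3.3}
$$

We describe and analyze these steps in exact arithmetic. The analysis uses the eigenvectors, nearest centers and maximizers only through inequalities that are stable under additive errors. Working with polynomially many bits therefore changes the bound below by $O(1/n)$.

### 3.2. Oracle inequality

**Theorem 3.1.** *For every $\gamma>0$, there is a constant $C_\gamma$ such that the following holds for all $k,d\ge1$ and $n\ge4$. The learner (3.3) is efficient and has length at most*
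$$
(1/2+\gamma)k+\log\log n+C_\gamma .
$$
*For every distribution on the unit ball of $\mathbb R^d$, it satisfies*
$$
\mathbb E R(\hat Q)\le R_k^*+C_\gamma\frac{k\log n}{n}. \tag{3.4}
$$

For learners restricted to $k$ centers, rates close to $1/n$ require assumptions such as the margin condition of Levrard (2015). Inequality (3.4) requires none. Its proof is in Section 6.2.

### 3.3. Discussion

Each step has a precedent. Projection on $O(k)$ principal components preserves the $k$-means objective up to a factor close to one [Feldman, Schmidt and Sohler (2013), Cohen et al. (2015)]. The second step is the greedy method of Hsu and Telgarsky (2016), with the candidates of Inaba, Katoh and Imai (1994). The third is a simple form of the Gaussian codes of Venkataramanan, Sarkar and Tatikonda (2014) and No and Weissman (2016).

The first two steps lose a fraction of about $k/m$ of the optimal distortion *inside $W$*. The third step spends $b$ nats to remove a fraction of about $2b/m$ of that same distortion. The two effects cancel at $b=k/2$. The same cancellation explains the fast rate. Only relative deviation bounds are needed, and these have remainders of order $1/n$ [see Lecué and Mendelson (2012) for a general account].

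The degree of the polynomial running time grows quickly as $\gamma\to0$. We have not tried to optimize it.

## 4. Optimal code lengths

The computational lower bounds rely on the randomized Exponential Time Hypothesis. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), it implies the following statement.

**Condition 1.** No randomized algorithm decides the satisfiability of 3-CNF formulas with $\ell$ clauses in time $2^{o(\ell)}$ with error probability at most $1/3$.

**Theorem 4.1.** *Assume Condition 1, and fix $\gamma>0$ and $B>0$. No efficient and competitive learner has length at most*
$$
(1/2-\gamma)k+B\log^B(nd)
$$
*for all $k,d\ge1$ and $n\ge4$.*

The proof also excludes running time $\exp(\log^{2-\gamma}(ndk))$. The next theorem concerns the second term in the length of (3.3).

**Theorem 4.2.** *Assume Condition 1, and fix $0<a<1/4$ and $B>0$. For $k=2$, no efficient and competitive learner has length at most $a\log\log n+B$.*

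Thus no fixed number of codewords allows an efficient learner to compete with two centers.

Both theorems follow from one construction. It shows that it is hard to tell a distribution whose projections all have nearly sub-Gaussian moments from one that has projections of essentially any prescribed shape.

**Proposition 4.1.** *Let $\varphi$ be a 3-CNF formula with $\ell$ clauses. Let $k,D,q\ge2$ be integers bounded by a fixed power of $\ell$. One can construct, in time polynomial in $d$ and $\ell$, a random vector $Z\in\mathbb R^d$ with*
$$
\max(k,2^D)\le d\le\exp(D^2\ell^{1/2+o(1)}).
$$
*Its coordinates are polynomials of degree at most $D$ in a standard Gaussian vector of dimension at most $d$. It satisfies $\mathbb EZ=0$, $\mathbb EZZ^\top\preceq I$ and the following.*

*(i) If $\varphi$ is satisfiable, there are independent standard Gaussian variables $z_1,\dots,z_k$ with this property. For each $i$ and each polynomial $f$ of degree at most $D$ with $\mathbb Ef(z_i)=0$, there is $c\in\mathbb R^d$ such that*
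$$
\|c\|=\|f(z_i)\|_2,\qquad \|\langle Z,c\rangle-f(z_i)\|_2\le\|c\|/\ell .
$$

*(ii) If $\varphi$ is unsatisfiable, then for every unit vector $c$,*
$$
\mathbb E\langle Z,c\rangle^{2q}\le(2q-1)!!\,(1-1/\ell)^{-q}.
$$

In case (i), rare events in orthogonal directions give $k$ centers a gain close to $k$. In case (ii), a code of length $q$ gains at most about $2q$. This is the source of the constant $1/2$.

The closest earlier results concern heavy-tailed directions. Barak et al. (2012) deduced hardness of the $2\to4$ norm from the theorem of Harrow and Montanaro (2013) that we also use. Hopkins and Li (2019) proved, under the small-set expansion hypothesis, that it is hard to certify that no small subpopulation has a displaced mean. Gaussian partitions govern the hardness of kernel clustering with a prescribed number of clusters [Khot and Naor (2009)]. Hidden non-Gaussian directions underlie the statistical query bounds of Diakonikolas, Kane and Stewart (2017). For our purpose, both the shape of the hidden projections and the Gaussian constant in (ii) must be nearly exact.

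There are known obstacles to deriving hardness of improper learning from worst-case assumptions [Applebaum, Barak and Xiao (2008)]. They do not apply here, because in case (ii) no short quantizer is good, however it is computed.

Finally, the remainder in (3.4) is optimal up to its logarithm, even without computational constraints.

**Proposition 4.2.** *Let $n\ge k\ge2$. For any learner whose length is bounded by a function of $k$ and $n$, there are a dimension and a distribution such that $\mathbb ER(\hat Q)\ge R_k^*+(k-1)/(8n)$.*

Two questions are left open. We locate the optimal coefficient of $\log\log n$ only in $[1/4,1]$. Also, our lower bounds concern fixed-length codes and do not cover a constraint on the average length alone.

## 5. Examples

### 5.1. Lists of centers and autoencoders

An efficient learner that lists its centers has length $O(\log(ndk))$. By Theorem 4.1, no such learner is competitive under Condition 1. This covers every polynomial-time method that returns centers, however many it uses. The same holds for product or residual quantizers made of polylogarithmically many listed codebooks.

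An autoencoder with a bottleneck of $r$ bits has length at most $r\log2$. Whatever its architecture and training method, if it is efficient then it needs about $k/(2\log2)\approx0.72k$ bits to compete with $k$-means. By Theorem 3.1, this many bits suffice to first order.

### 5.2. Bicriteria approximation

For a set of $N\ge2$ rational points in $\mathbb R^d$, let $\mathrm{OPT}_k$ be the optimal $k$-means cost.

**Corollary 5.1.** *(i) For every $\gamma>0$, a randomized algorithm returns $O_\gamma(e^{(1/2+\gamma)k}\log N)$ centers with expected cost at most $(1+\varepsilon)\mathrm{OPT}_k$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(ii) Assume Condition 1, and fix $B\ge1$ and $0\le a<1$. No algorithm with running time polynomial in the input size and $1/\varepsilon$ returns, with probability at least $1/2$, at most $(kd/\varepsilon)^BN^a$ centers with cost at most $(1+\varepsilon)\mathrm{OPT}_k$.*

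By part (ii), the bicriteria schemes of Section 2.2 cannot be made fully polynomial, even with many more centers.

## 6. Proof of the main results

We first collect the facts on Gaussian polynomials that the lower bounds require.

### 6.1. Some results on Gaussian polynomials

Let $g$ be a standard Gaussian vector in $\mathbb R^\nu$, and let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. Let $H_j(g)$ be the symmetric tensor of order $j$ such that $\langle H_j(g),u^{\otimes j}\rangle=h_j(\langle g,u\rangle)$ for all unit vectors $u$. Write $\mathrm{Sym}$ for the average of a tensor over permutations of its indices, and $S\otimes_rT$ for the contraction of $r$ indices.

We use the following standard facts [Nourdin and Peccati (2012), Chapter 2].

(a) The variables $\langle H_j(g),S\rangle$ of different orders are orthogonal, and $\|\langle H_j(g),S\rangle\|_2=\|\mathrm{Sym}\,S\|\le\|S\|$.

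(b) If $F_j=\langle H_j(g),S\rangle$ and $P$ is a polynomial in $g$, then $j\,\mathbb E[F_jP]=\mathbb E\langle\nabla F_j,\nabla P\rangle$.

(c) If $F_i=\langle H_i(g),S\rangle$ and $F_j=\langle H_j(g),T\rangle$ with $S,T$ symmetric, the product formula gives
$$
\langle\nabla F_i,\nabla F_j\rangle=\sum_{r=1}^{\min(i,j)}r\sqrt{\binom ir\binom jr\binom{i+j-2r}{i-r}}\;\langle H_{i+j-2r}(g),S\otimes_rT\rangle .
$$

(d) If $P$ has degree at most $j$ and $q\ge2$, then $\|P\|_q\le(q-1)^{j/2}\|P\|_2$.

By Stirling's formula, we also have, for $j\ge1$,
$$
(2j/e)^j\le(2j-1)!!\le\sqrt2\,(2j/e)^j. \tag{6.1}
$$

Call a symmetric tensor $T$ of order $j$ *$\zeta$-regular* if $|\langle T,U\otimes V\rangle|\le\zeta\|U\|\|V\|$ for all tensors $U,V$ of positive orders adding up to $j$. For $j=1$ the condition is void. Regular tensors give nearly Gaussian polynomials [Nualart and Peccati (2005), De and Servedio (2014)]. We need a version for high moments with the exact Gaussian constant.

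**Lemma 6.1.** *Let $F=\sum_{j=1}^D\langle H_j(g),T_j\rangle$, where the $T_j$ are symmetric and $\zeta$-regular, and $\sum_j\|T_j\|^2\le1$. Let $q\ge2$ be an integer. If $eD^3(4q)^D\zeta\le\delta<1$, then*
$$
\mathbb EF^{2q}\le(2q-1)!!\,(1-\delta)^{-q}.
$$

*Proof.* Put $F_j=\langle H_j(g),T_j\rangle$ and $\Gamma=\sum_{i,j}j^{-1}\langle\nabla F_i,\nabla F_j\rangle$. Expand $\Gamma$ by (c). The terms with $r=i=j$ are constant, and they add up to $\mathbb E\Gamma=\sum_j\|T_j\|^2\le1$.

Every other term has $1\le r<\max(i,j)$. The contraction $T_i\otimes_rT_j$ is then a product of two matrices. One of them has operator norm at most $\zeta$ by regularity, and the other has Euclidean norm at most one. Hence $\|T_i\otimes_rT_j\|\le\zeta$. There are at most $D^3$ such terms, each with a coefficient at most $4^D$. Since $\Gamma$ has degree at most $2D$, facts (a) and (d) give
$$
\|\Gamma-\mathbb E\Gamma\|_q\le q^DD^34^D\zeta\le\delta/e .
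$$

Let $m_j=\mathbb EF^{2j}$. For $1\le j\le q$, fact (b) and Hölder's inequality yield
$$
m_j=(2j-1)\,\mathbb E[\Gamma F^{2j-2}]\le(2j-1)\Big(m_{j-1}+\frac\delta e\,m_j^{1-1/j}\Big).
$$
Set $x_j=m_j/(2j-1)!!$ and $x_0=1$. By (6.1), $x_j\le x_{j-1}+\delta x_j^{1-1/j}$. If $x_j\ge1$, it follows that $x_j\le x_{j-1}/(1-\delta)$. Induction gives $x_q\le(1-\delta)^{-q}$. $\square$

The next lemma shows that a rare Gaussian event is well approximated by a polynomial of low degree.

**Lemma 6.2.** *Let $z$ be standard Gaussian, $t\ge1$ and $p=\mathbb P(z>t)$. Let $f$ be the orthogonal projection of $\mathbf 1\{z>t\}$ on the span of $h_1,\dots,h_D$. Then*
$$
\mathbb Ef(z)^2=\mathbb E[f(z)\mathbf 1\{z>t\}]=pw,\qquad\text{where}\quad 1-p-\frac{4t}{\sqrt D}\le w\le1 .
$$

*Proof.* Let $a_j$ be the Hermite coefficients of the indicator, so that $a_0=p$ and $\sum_ja_j^2=p$. It suffices to show that $\sum_{j>D}a_j^2\le4tp/\sqrt D$.

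For standard Gaussians $z,z'$ with correlation $\rho$, let $S(\rho)=\mathbb P(z>t,z'>t)=\sum_j\rho^ja_j^2$. The derivative of $S$ is the joint density at $(t,t)$, that is, $e^{-t^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. Therefore
$$
\sum_j(1-\rho^j)a_j^2\le e^{-t^2/2}\,\frac{\arccos\rho}{2\pi}.
$$
Take $\rho=1-1/D$. Then $1-\rho^j\ge1/2$ for $j>D$, and $\arccos\rho\le\pi/\sqrt{2D}$. Hence $\sum_{j>D}a_j^2\le e^{-t^2/2}/\sqrt{2D}$. We conclude with the bound $e^{-t^2/2}\le2t\sqrt{2\pi}\,p$, valid for $t\ge1$. $\square$

### 6.2. Proof of Theorem 3.1

In this subsection, $C$ denotes constants that depend only on $\gamma$.

There are at most $n^s$ candidates and $m\le Ck$, so the learner is efficient. The clustering step returns at most $k'=k+\lceil k\log(A_0s)\rceil$ centers, and the grid has at most $C\log n$ points. Thus $\hat Q$ takes at most $Ck(\log n)L^T$ values. By (3.1) and (3.2),
$$
T\log L\le(1+\gamma)k/2+\log L .
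$$
Since $\log k\le\gamma k/2+C$, the bound on the length follows.

Condition on the first subsample, and define
$$
V=R_k^*(\Pi X),\qquad U=\mathbb E_X\|X-\Pi X\|^2 .
$$
Note that $U+V\le1$. We analyze the three steps in turn.

*Projection.* Let $\Sigma=\mathbb EXX^\top$ and $\alpha=C(\log n)/n$. Consider the independent centered matrices
$$
(\Sigma+\alpha I)^{-1/2}(X_iX_i^\top-\Sigma)(\Sigma+\alpha I)^{-1/2}/n'.
$$
They have operator norm at most $v=1/(\alpha n')$. The sum of their second moments is at most $v\,\Sigma(\Sigma+\alpha I)^{-1}$. Since $\operatorname{tr}\Sigma\le1$, this is dominated by a matrix with norm $v$ and trace at most $v(1+1/\alpha)$.

We apply the matrix Bernstein inequality with intrinsic dimension [Tropp (2015), Chapter 7]. For $u\ge\sqrt v+v/3$, the sum has operator norm larger than $u$ with probability at most
$$
8(1+1/\alpha)\exp\Big(-\frac{u^2/2}{v+vu/3}\Big).
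$$
Take $u=\eta/2$, and take the constant in $\alpha$ large enough. Then, with probability at least $1-1/n$,
$$
(1-\eta)\hat\Sigma-\alpha I\preceq\Sigma\preceq(1+\eta)\hat\Sigma+\alpha I. \tag{6.2}
$$

Let $\theta$ be the $m$th eigenvalue of $\hat\Sigma$. Under (6.2), the quadratic form $\Sigma$ is at least $(1-\eta)\theta-\alpha$ on unit vectors of $W$, and at most $(1+\eta)\theta+\alpha$ on unit vectors of $W^\perp$. Two applications of (2.2) give
$$
V\ge(m-k)\{(1-\eta)\theta-\alpha\},\qquad R_k^*(X-\Pi X)\ge U-k\{(1+\eta)\theta+\alpha\}.
$$
By Pythagoras' theorem, $R_k^*\ge V+R_k^*(X-\Pi X)$. Eliminating $\theta$ and using (3.2), we obtain
$$
R_k^*\ge U+\Big(1-\frac{1+\eta}{1-\eta}\,\frac k{m-k}\Big)V-3k\alpha\ge U+\{1-(1-2\eta)\kappa\}V-3k\alpha. \tag{6.3}
$$

*Clustering.* For a set $\mathcal C$ of centers in $W$, let $r(\mathcal C)$ be its distortion for $\Pi X$. Let $\hat r(\mathcal C)$ be its empirical distortion on the projected second subsample. Let $\hat V$ be the minimum of $\hat r$ over $k$ centers, so that $\mathbb E\hat V\le V$.

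In an empirically optimal clustering, replace each centroid by the average of $s$ independent uniform points of its cluster. This multiplies the cost of the cluster by $1+1/s$ in expectation. Hence some set $\mathcal C^\circ$ of at most $k$ candidates satisfies $\hat r(\mathcal C^\circ)\le(1+1/s)\hat V$.

For any $\mathcal C$, the decrease in cost obtained by adding all of $\mathcal C^\circ$ is at most the sum of the decreases obtained by adding its elements separately. A greedy step from $\mathcal C$ to $\mathcal C'$ therefore satisfies
$$
\hat r(\mathcal C')-\hat r(\mathcal C^\circ)\le(1-1/k)\{\hat r(\mathcal C)-\hat r(\mathcal C^\circ)\}.
$$
The initial cost is at most $A_0\hat V$, so the final set $\hat{\mathcal C}$ satisfies
$$
\hat r(\hat{\mathcal C})\le(1+2/s)\hat V. \tag{6.4}
$$

We pass from $\hat r$ to $r$ by sample compression. The set $\hat{\mathcal C}$ is determined by a list of $sk'$ sample indices. Fix such a list, let $\mathcal C$ be the corresponding centers, and condition on the listed points. The other $n''\ge n'-sk'$ points have independent losses in $[0,4]$ with mean $r(\mathcal C)$. By the lower tail inequality for nonnegative variables, with probability at least $1-e^{-x}$ the sum of these losses is at least
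$$
n''r(\mathcal C)-\sqrt{8n''r(\mathcal C)x}\ge(1-1/s)\,n''r(\mathcal C)-2sx .
$$
Take $x=(sk'+1)\log n$ and a union bound over all lists. With probability at least $1-1/n$,
$$
(1-1/s)\,r(\hat{\mathcal C})\le\hat r(\hat{\mathcal C})+Ck(\log n)/n .
$$
We have $r(\hat{\mathcal C})\le4$ and $(s+2)/(s-1)\le1+\eta\kappa$. Together with (6.4), this gives
$$
\mathbb E\|y(X)\|^2=\mathbb E\,r(\hat{\mathcal C})\le(1+\eta\kappa)V+Ck(\log n)/n. \tag{6.5}
$$

*Coding of the residual.* Fix $x$, and write $y=y(x)$, $\rho=\rho(x)$ and $\hat y=\hat Q(x)-\hat c(x)$. Then $\|\hat y\|^2=\kappa\rho^2$.

The coordinates of $y$ in the random basis are distributed as $\|y\|g/\|g\|$, where $g$ is standard Gaussian in $\mathbb R^m$. The norm and the direction of $g$ are independent, and $\mathbb E\|g\|\le\sqrt m$. Averaging over the basis,
$$
\mathbb E\langle y,\hat y\rangle=\frac{\mu\rho}{\sqrt m}\,\|y\|\,\frac{T\mu}{\mathbb E\|g\|}\ge\kappa\rho\|y\| .
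$$
It follows that
$$
\mathbb E\|y-\hat y\|^2\le(1-\kappa)\|y\|^2+\kappa(\|y\|-\rho)^2. \tag{6.6}
$$
Since $\|y\|\le2$, the choice of the grid gives $(\|y\|-\rho)^2\le\eta\|y\|^2+4/n^2$.

*Conclusion.* We have $\|x-\hat Q(x)\|^2=\|x-\Pi x\|^2+\|y-\hat y\|^2$. Conditionally on the first subsample, (6.5) and (6.6) yield
$$
\begin{aligned}
\mathbb ER(\hat Q)&\le U+\{1-(1-\eta)\kappa\}(1+\eta\kappa)V+Ck(\log n)/n\\
&\le U+\{1-(1-2\eta)\kappa\}V+Ck(\log n)/n .
\end{aligned}
$$
When (6.2) holds, apply (6.3). Otherwise, which has probability at most $1/n$, use $U+V\le1$. This proves (3.4). $\square$

### 6.3. Proof of Proposition 4.1

We start from the following result of Harrow and Montanaro (2013), which builds on Aaronson et al. (2009). The matrix $M_0$ is the acceptance operator of their protocol for 3-SAT with two unentangled proofs, perfect completeness and amplified soundness.

**Theorem 6.1 (Harrow and Montanaro).** *Let $\varphi$ be a 3-CNF formula with $\ell$ clauses, and let $r\ge1$ be an integer bounded by a fixed power of $\ell$. There are an integer $h\le\exp(r\sqrt\ell\,\log^{O(1)}\ell)$ and a Hermitian matrix $0\preceq M_0\preceq I$ on $\mathbb C^h\otimes\mathbb C^h$ such that*
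$$
\max_{\|\psi\|=\|\phi\|=1}\langle\psi\otimes\phi,\,M_0(\psi\otimes\phi)\rangle
$$
*equals $1$ if $\varphi$ is satisfiable and is at most $2^{-r}$ otherwise. The matrix can be computed in time polynomial in $h$, $\ell$ and the number of bits of precision.*

We use a simple observation twice. Suppose that an operator $M$ on $E\otimes F$ satisfies
$$
\|M(a\otimes b)\|\le\zeta\|a\|\|b\|\qquad\text{for all }a,b. \tag{6.7}
$$
Then (6.7) remains true for $a\in E\otimes E'$ and $b\in F\otimes F'$, when $M$ acts as the identity on $E'$ and $F'$. Indeed, expand $a=\sum_ia_i\otimes e_i$ and $b=\sum_jb_j\otimes f_j$ in orthonormal bases of $E'$ and $F'$. The squared norm of the image is $\sum_{i,j}\|M(a_i\otimes b_j)\|^2\le\zeta^2\|a\|^2\|b\|^2$.

Set $\zeta=1/(3\ell D^3(4q)^D)$ and $r=\lceil2\log_2(2/\zeta)\rceil=O(D\log\ell)$. Let $h$ and $M_0$ be given by Theorem 6.1.

**Lemma 6.3.** *Let $\nu=2kh^3$. One can compute a rational symmetric matrix $M$ on $\mathbb R^\nu\otimes\mathbb R^\nu$, with $\|M\|_{\rm op}\le1$, such that the following holds. If $\varphi$ is satisfiable, there are orthonormal vectors $u_1,\dots,u_k$ with $\|M(u_i\otimes u_i)-u_i\otimes u_i\|\le\zeta$. Otherwise, $M$ satisfies (6.7).*

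*Proof.* Let $E=\mathbb C^h\otimes\mathbb C^h\otimes\mathbb C^h\otimes\mathbb C^k$. On $E\otimes E$, let $M_1$ act as $M_0$ on the first factor of the left copy and the second factor of the right copy. Define $M_2$ in the same way with the third factor of the right copy.

Identify $E$ with $\mathbb R^\nu$ through the real part of its inner product. The map
$$
\Phi:\mathbb R^\nu\otimes\mathbb R^\nu\to(E\otimes E)^2,\qquad \Phi(a\otimes b)=2^{-1/2}(a\otimes b,\ a\otimes\bar b),
$$
is a real-linear isometry, because $\frac12\operatorname{Re}(xy+x\bar y)=\operatorname{Re}x\operatorname{Re}y$ for complex numbers $x,y$. Put $M'=\Phi^\top(M_1\oplus M_2)\Phi$. This matrix is symmetric, with operator norm at most one.

If $\varphi$ is satisfiable, $M_0$ fixes some unit product vector $\psi\otimes\phi$. Let $u_i=\psi\otimes\phi\otimes\bar\phi\otimes e_i$. Then $M_1$ fixes $u_i\otimes u_i$ and $M_2$ fixes $u_i\otimes\bar u_i$. Hence $M'$ fixes $u_i\otimes u_i$.

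If $\varphi$ is unsatisfiable, then $M_0^2\preceq M_0$ shows that $M_0$ satisfies (6.7) with constant $\zeta/2$. By the observation, so do $M_1$ and $M_2$, and therefore so does $M'$.

It remains to take for $M$ a rational symmetric contraction within $\zeta/2$ of $M'$ in operator norm. $\square$

We now construct $Z$. For $1\le a<b\le j$, let $M_{ab}$ act as $M$ on factors $a$ and $b$ of $(\mathbb R^\nu)^{\otimes j}$. Let $B_j$ be the product of all these operators in a fixed order, with $B_1=I$. Define
$$
Z=\big(B_1H_1(g),\dots,B_DH_D(g)\big).
$$
The dimension is $d=\sum_{j=1}^D\nu^j$. It satisfies the stated bounds because $\log\nu\le D\ell^{1/2+o(1)}$. For $c=(c_1,\dots,c_D)$, we have
$$
\langle Z,c\rangle=\sum_{j=1}^D\langle H_j(g),T_j\rangle,\qquad T_j=\mathrm{Sym}(B_j^\top c_j),\qquad\|T_j\|\le\|c_j\| . \tag{6.8}
$$
By (a), $Z$ is centered and $\mathbb EZZ^\top\preceq I$.

*Proof of (i).* Let $z_i=\langle g,u_i\rangle$. For $f=\sum_{j=1}^Da_jh_j$, take $c_j=a_ju_i^{\otimes j}$, so that $\|c\|=\|f(z_i)\|_2$. Each $M_{ab}$ is a symmetric contraction that moves $u_i^{\otimes j}$ by at most $\zeta$. A telescoping sum gives
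$$
\|B_j^\top u_i^{\otimes j}-u_i^{\otimes j}\|\le D^2\zeta\le1/\ell .
$$
Since $f(z_i)=\sum_j\langle H_j(g),c_j\rangle$, the claim follows from (a).

*Proof of (ii).* Let $\|c\|=1$. By Lemma 6.1 with $\delta=1/\ell$, it suffices to show that the tensors $T_j$ in (6.8) are $\zeta$-regular. For unit tensors $U,V$ of positive orders adding up to $j$,
$$
|\langle T_j,U\otimes V\rangle|\le\|B_j\,\mathrm{Sym}(U\otimes V)\| .
$$
The tensor $\mathrm{Sym}(U\otimes V)$ is an average of unit tensors, each of which is a product across some partition of $\{1,\dots,j\}$ into two nonempty sets.

Fix one of these tensors, and apply the factors of $B_j$ one at a time. A factor whose two indices lie on the same side preserves the product form and does not increase the norm. Some factor has one index on each side. By the observation, the first such factor reduces the norm to at most $\zeta$. The remaining factors are contractions. Hence $\|B_j\,\mathrm{Sym}(U\otimes V)\|\le\zeta$. $\square$

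### 6.4. Proofs of Theorems 4.1 and 4.2

The next lemma turns a learner into a test.

**Lemma 6.4.** *For every efficient and competitive learner, there is an integer $C$ with the following property. Let $Y$ be a random vector in $\mathbb R^d$. Let $k,K,\tau$ and $\Lambda\ge\max(k,d,14)$ be integers with $\mathbb E\|Y\|^4\le\Lambda^4$. Suppose that $Y$ can be sampled up to $L^2$ error $\Lambda^{-2}$ in time polynomial in $\Lambda$. Suppose also that the learner has length at most $\log K$ for $n=\Lambda^C$. Then the two cases*
$$
G_k(Y)\ge\tau+5\qquad\text{and}\qquad G_K(Y)\le\tau-5
$$
*can be distinguished in time polynomial in $\Lambda$, with error probability at most $1/3$.*

*Proof.* Projecting $Y$ on the ball of radius $\Lambda^4$ moves it by at most $\Lambda^{-2}$ in $L^2$. We can therefore sample a rational vector $\bar Y$ in this ball that is coupled with $Y$ at $L^2$ distance at most $\Delta=3\Lambda^{-2}$.

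For each $j$, both $\sqrt{R_j^*(Y)}$ and $\sqrt{\mathbb E\|Y\|^2}$ are at most $\Lambda$ and are 1-Lipschitz for this distance. Hence
$$
|G_j(Y)-G_j(\bar Y)|\le2\Delta(2\Lambda+\Delta)\le1 .
$$

Run the learner on $n=\Lambda^C$ copies of $\bar Y/\Lambda^4$. Rescale its output and project the codewords on the ball of radius $\Lambda^4$, which increases neither the distortion nor the length. For $C$ large enough, (2.3) gives $\mathbb ER(\hat Q)\le R_k^*(\bar Y)+1$. By Markov's inequality, $R(\hat Q)\le R_k^*(\bar Y)+2$ with probability at least $1/(\Lambda^8+2)$.

Repeat this $3(\Lambda^8+2)$ times. Using fresh samples, estimate $\mathbb E\|\bar Y\|^2-R(\hat Q)$ for each output. By Hoeffding's inequality, polynomially many samples make all the estimates accurate to within $1$ with probability $0.9$.

In the first case, some estimate is at least $\tau+1$ with probability at least $0.9-e^{-3}$. In the second case, all estimates are at most $\tau-3$ with probability at least $0.9$. $\square$

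The vector $Z$ of Proposition 4.1 meets the moment and sampling requirements of this lemma. By (d), $(\mathbb E\|Z\|^4)^{1/4}\le3^{D/2}\sqrt d\le d^2$. Moreover, $Z$ is an explicit polynomial map of degree $D\le\log_2d$. It can thus be sampled up to $L^2$ error $\Delta$ in time polynomial in $d$, $\ell$ and $\log(1/\Delta)$ by discretizing the Gaussian coordinates.

In both proofs below, asymptotic notation refers to $\ell\to\infty$.

*Proof of Theorem 4.1.* Suppose that such a learner exists. We may assume that $\gamma<1/2$ and that $B$ is a positive integer. Given $\varphi$, apply Proposition 4.1 with
$$
k=\ell^B,\qquad D=\lceil\log^2\ell\rceil,\qquad q=\lfloor(1-\gamma)k/2\rfloor .
$$
Take $Y=Z$, $\Lambda=\ell d^2$ and $K=\lfloor e^q\rfloor$. Then $\log\Lambda\le\ell^{1/2+o(1)}$. For $n=\Lambda^C$, the length of the learner is at most $(1/2-\gamma)k+o(k)\le\log K$.

Suppose that $\varphi$ is unsatisfiable. For $c\ne0$, we have $2\langle Z,c\rangle-\|c\|^2\le\langle Z,c/\|c\|\rangle^2$. By (2.1), part (ii) and (6.1),
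$$
G_K(Z)\le\Big(K\sup_{\|c\|=1}\mathbb E\langle Z,c\rangle^{2q}\Big)^{1/q}\le\frac{2^{1/(2q)}\,2q}{1-1/\ell}\le(1-\gamma+o(1))k .
$$

Suppose now that $\varphi$ is satisfiable. Choose $t$ such that $p=\mathbb P(z>t)=k^{-2}$. Then $1\le t\le\sqrt{2\log(1/p)}=o(\sqrt D)$. The polynomial $f$ of Lemma 6.2 therefore has $w=1-o(1)$. Part (i), applied to $f/p$, gives vectors $c_1,\dots,c_{k-1}$ such that
$$
\|c_i\|^2=w/p,\qquad\|\langle Z,c_i\rangle-f(z_i)/p\|_2\le1/(\ell\sqrt p). \tag{6.9}
$$
Let $E_i$ be the event that $z_i$ is the only one of $z_1,\dots,z_{k-1}$ to exceed $t$. These events are disjoint. Each has probability $\beta p$, where $\beta=(1-p)^{k-2}=1-o(1)$. By independence, $\mathbb E[\mathbf 1_{E_i}f(z_i)]=\beta pw$. Together with (6.9) and the Cauchy–Schwarz inequality, this gives
$$
\mathbb E\big[\mathbf 1_{E_i}\{2\langle Z,c_i\rangle-\|c_i\|^2\}\big]\ge2\beta w-2/\ell-\beta w=1-o(1).
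$$
Use the center $c_i$ on $E_i$ and the center $0$ elsewhere. We obtain $G_k(Z)\ge(1-o(1))k$.

Lemma 6.4 with $\tau=\lfloor(1-\gamma/2)k\rfloor$ now decides $\varphi$ in time $\exp(\ell^{1/2+o(1)})$, which contradicts Condition 1. If the learner runs in time $\exp(\log^{2-\gamma}(ndk))$, the same test still takes time $2^{o(\ell)}$. $\square$

*Proof of Theorem 4.2.* We mix many scales. In the satisfiable case one center is useful at all of them, whereas otherwise each center is useful at only a few.

Suppose that such a learner exists, and fix $a<a'<1/4$. Let $J=\lceil\ell^{a'}\rceil$. Apply Proposition 4.1 with $k=q=2$ and $D=\lceil J\log\ell\rceil$. Then $\log d\le\ell^{1/2+2a'+o(1)}=o(\ell)$.

Let $Y_j$ be the sum of $4^j$ independent copies of $Z$. Let $Y=Y_j$ with probability $4^{-j}$ for $j=1,\dots,J$, and let $Y=0$ otherwise. Take $\Lambda=\ell4^Jd^2$, so that $\log\Lambda=o(\ell)$. For $n=\Lambda^C$ and $\ell$ large, the learner uses at most $K=\lceil e^B\ell^a\rceil=o(J)$ codewords.

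Suppose that $\varphi$ is unsatisfiable. Consider a center $\rho v$ with $\rho>0$ and $\|v\|=1$, and put $\xi=\langle Y_j,v\rangle$. By independence and part (ii), we have $\mathbb E\xi^2\le4^j$ and $\mathbb E\xi^4\le4\cdot16^j$. Moreover,
$$
(2\rho\xi-\rho^2)_+\le\min\{2\rho|\xi|,\ 4\xi^4/\rho^2\}.
$$
With $x_j=\rho2^{-j}$, it follows that
$$
\mathbb E(2\langle Y,\rho v\rangle-\rho^2)_+\le\sum_{j=1}^J\min\{2x_j,\,16/x_j^2\}\le14 .
$$
For the last bound, sum separately over $x_j\le2$ and $x_j>2$. By (2.1), $G_K(Y)\le14K=o(J)$.

Suppose now that $\varphi$ is satisfiable. Choose $t$ such that $p=\mathbb P(z>t)=4^{-J}/\ell$. Then $t=O(\sqrt J)=o(\sqrt D)$, so again $w=1-o(1)$ in Lemma 6.2. Let $c=c_1$ satisfy (6.9).

Fix $j\le J$ and put $N=4^j$, so that $Np\le1/\ell$. Let $z^{(1)},\dots,z^{(N)}$ be the copies of $z_1$ that enter $Y_j$. Let $E$ be the event that exactly one of them exceeds $t$. It has probability $N\beta p$, where $\beta=(1-p)^{N-1}\ge1-1/\ell$. Since $\mathbb E[f(z)\mathbf 1\{z\le t\}]=-pw$,
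$$
\mathbb E\Big[\mathbf 1_E\sum_{i=1}^N\frac{f(z^{(i)})}p\Big]=N\beta w\Big(1-\frac{(N-1)p}{1-p}\Big)=(1-o(1))N .
$$
The $N$ approximation errors in (6.9) are independent and centered. Their sum has $L^2$ norm at most $\sqrt N/(\ell\sqrt p)$, so it contributes at most $N/\ell$ on $E$. Finally, $\mathbb P(E)\|c\|^2\le N$. Therefore, uniformly in $j$,
$$
\mathbb E(2\langle Y_j,c\rangle-\|c\|^2)_+\ge(1-o(1))4^j .
$$
The centers $0$ and $c$ thus give $G_2(Y)\ge(1-o(1))J$.

Lemma 6.4 with $\tau=\lfloor J/2\rfloor$ decides $\varphi$ in time $2^{o(\ell)}$, which contradicts Condition 1. $\square$

### 6.5. Proofs of Proposition 4.2 and Corollary 5.1

*Proof of Proposition 4.2.* Let $K$ bound the number of codewords, and take $d\ge2K$. Draw $v_1,\dots,v_{k-1}$ independently and uniformly on the unit sphere. Give each of them mass $1/n$, and put the remaining mass at $0$. Then $R_k^*=0$.

Each $v_i$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. On this event, it is uniform and independent of $\hat Q$. For any fixed $c\ne0$, we have $\|v_i-c\|^2\ge1-\langle v_i,c/\|c\|\rangle^2$, and the squared inner product has mean $1/d$. The expected squared distance from $v_i$ to the nearest codeword is therefore at least $1-K/d\ge1/2$. Summing over $i$ proves the bound on average over the $v_i$, and hence for some choice of them. $\square$

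*Proof of Corollary 5.1.* (i) Apply the three steps of Section 3.1 to the uniform distribution on the data, using the whole data set in each step. Then (6.3) holds with $\alpha=0$. By (6.4), the mean $\sigma^2$ of $\|y\|^2$ is at most $(1+\eta\kappa)V$. If $\sigma=0$, omit the third step.

Otherwise, note that all residuals have norm at most $\sqrt N\sigma$. Use the grid formed by $0$ and those numbers $\sqrt N\sigma(1-\eta)^j$ that are at least $\eta\sigma/2$. It has $O_\gamma(\log N)$ points, and the mean of $(\|y\|-\rho)^2$ is at most $2\eta^2\sigma^2\le\eta\sigma^2$.

Return the values of $\hat Q$ at the data points. By (6.6) and (6.3), their expected cost is at most $\mathrm{OPT}_k$ in exact arithmetic. The case $\mathrm{OPT}_k=0$ is trivial. Otherwise, $\log(1/\mathrm{OPT}_k)$ is bounded by a polynomial in the input size, so the factor $1+\varepsilon$ absorbs the rounding errors.

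(ii) Suppose that such an algorithm exists. Run it on a sample of size $n$ with $\varepsilon=n^{-(1-a)/(2B)}$, and repeat $\lceil\log_2n\rceil$ times. Keep the cheapest output with at most $K=(kd)^Bn^{(1+a)/2}$ centers, or the single center $0$ if there is none. Project the centers on the unit ball, and let $\hat Q$ map each point to the nearest one.

A $1/n$-net of the ball and Hoeffding's inequality control the difference between true and empirical distortion. Its supremum over sets of at most $K$ centers has expectation $O(\sqrt{Kd(\log n)/n})$. Hence
$$
\mathbb ER(\hat Q)\le R_k^*+\varepsilon+4/n+O\big(\sqrt{Kd(\log n)/n}\big).
$$
This learner is efficient and competitive, and its length is $O(\log(ndk))\le k/4+O(\log(nd))$. This contradicts Theorem 4.1. $\square$

## References

Aaronson, S., Beigi, S., Drucker, A., Fefferman, B. and Shor, P. (2009). The power of unentanglement. *Theory Comput.* **5**.

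Aggarwal, A., Deshpande, A. and Kannan, R. (2009). Adaptive sampling for $k$-means clustering. In *APPROX*.

Aloise, D., Deshpande, A., Hansen, P. and Popat, P. (2009). NP-hardness of Euclidean sum-of-squares clustering. *Mach. Learn.* **75**.

Applebaum, B., Barak, B. and Xiao, D. (2008). On basing lower-bounds for learning on worst-case assumptions. In *FOCS*.

Awasthi, P., Charikar, M., Krishnaswamy, R. and Sinop, A. K. (2015). The hardness of approximation of Euclidean $k$-means. In *SoCG*.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*.

Bartlett, P., Linder, T. and Lugosi, G. (1998). The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inform. Theory* **44**.

Biau, G., Devroye, L. and Lugosi, G. (2008). On the performance of clustering in Hilbert spaces. *IEEE Trans. Inform. Theory* **54**.

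Cohen, M., Elder, S., Musco, C., Musco, C. and Persu, M. (2015). Dimensionality reduction for $k$-means clustering and low rank approximation. In *STOC*.

De, A. and Servedio, R. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *STOC*.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Drineas, P., Frieze, A., Kannan, R., Vempala, S. and Vinay, V. (2004). Clustering large graphs via the singular value decomposition. *Mach. Learn.* **56**.

Feldman, D., Schmidt, M. and Sohler, C. (2013). Turning big data into tiny data. In *SODA*.

Harrow, A. and Montanaro, A. (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* **60**.

Hazan, E. and Ma, T. (2016). A non-generative framework and convex relaxations for unsupervised learning. In *NIPS*.

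Hopkins, S. and Li, J. (2019). How hard is robust mean estimation? In *COLT*.

Hsu, D. and Telgarsky, M. (2016). Greedy bi-criteria approximations for $k$-medians and $k$-means. Preprint.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63**.

Inaba, M., Katoh, N. and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *SoCG*.

Jain, K. and Vazirani, V. (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* **48**.

Khot, S. and Naor, A. (2009). Approximate kernel clustering. *Mathematika* **55**.

Kumar, A., Sabharwal, Y. and Sen, S. (2004). A simple linear time $(1+\varepsilon)$-approximation algorithm for $k$-means clustering in any dimensions. In *FOCS*.

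Lecué, G. and Mendelson, S. (2012). General nonexact oracle inequalities for classes with a subexponential envelope. *Ann. Statist.* **40**.

Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* **43**.

Makarychev, K., Makarychev, Y., Sviridenko, M. and Ward, J. (2016). A bi-criteria approximation algorithm for $k$-means. In *APPROX*.

No, A. and Weissman, T. (2016). Rateless lossy compression via the extremes. *IEEE Trans. Inform. Theory* **62**.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge Univ. Press.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **33**.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**.

Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* **60**.
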